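\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\hP}{\widehat P}
\newcommand{\hp}{\hat p}
\newcommand{\gb}{\mathbf g_{\mathrm{BN}}}
\newcommand{\tvar}{\mathbf{tVar}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Risk}{\mathfrak R}

\title{Variance of Cooperative Multi-Agent Policy Gradients:\\ from Value Dependency Sets to In-Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

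\begin{document}
\maketitle

\begin{abstract}
Known couplings between agents can be used to reduce the variance of policy gradients in cooperative multi-agent reinforcement learning. Syed and Bai encode the couplings in a Bayesian network and discard the rewards that an agent cannot reach, which discards nothing when the network is strongly connected. We show that, for finite local spaces, the attainable variance is governed by in-degree rather than reachability. We construct an exactly unbiased estimator whose total variance, summed over all $N$ agents, is at most $(1+2\ln 2K)L^2\Var(R)/n$. Here $K$ is the largest number of inputs of a local transition table, $R$ is the return, and $L$ is a score constant that does not grow with $N$. The cost is that of $2n$ simulated episodes plus an overhead logarithmic in $N$. No sparsity of the value dependency sets, spatial decay or mixing is assumed. On every instance, the estimator has no larger covariance than the $n$-episode mean of any unbiased single-episode estimator. We also show that all single-episode estimators lose a factor of order $N$ on strongly connected networks of bounded in-degree. For binary agents, the normalized minimax error on every triple of coupling graphs is proportional to the largest in-degree of the state graph. The coefficient $2$ of $\ln K$ is optimal.
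\end{abstract}

\section{Introduction}
Policy gradient methods are a standard tool in cooperative multi-agent reinforcement learning (MARL), and their variance is a main obstacle to using them in large systems. Under centralized training and decentralized execution (CTDE), each agent multiplies its score by an estimate of the global action value. Each agent therefore inherits the noise of the whole team~\cite{kuba}.

In many applications it is known whose dynamics, observations and rewards depend on whom. Syed and Bai~\cite{syed} collect this information in a \emph{multi-agent Bayesian network} (MABN). They call the agents that can reach the reward of agent $i$ its \emph{value dependency set}, and they use these sets to define a partially decentralized (P-DTDE) gradient estimator. Their main variance result \cite[Theorem~4.2]{syed} expresses the gain over CTDE through two quantities: a sum over the agents that can be discarded, and a difference of critic error variances that is assumed to be nonnegative. On a strongly connected network, such as a ring, the sum is empty. Later work prunes rewards by the time that influence needs to travel~\cite{le}, or obtains guidance from an analytical model~\cite{yang}. Truncation methods accept a bias and rely on spatial decay~\cite{qu,wang}.

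We ask how small the variance can be made from the coupling graphs alone, when the error of the critic is accounted for. The answer is that the entire gradient, for all agents together, is only about $2\ln K$ times as expensive as a Monte Carlo estimate of the scalar expected return, once the scores are normalized. To reach this rate one has to recombine local transitions from different simulator calls.

\textbf{Contributions.} We work with finite local spaces, arbitrary coupling graphs, and the simulator access assumed in~\cite{syed}.
\begin{itemize}
\item We give an exactly unbiased estimator whose covariance is at most that of the CTDE and P-DTDE estimators with rollout critics and arbitrary baselines, on every instance and at every sample size. No ordering of critic errors is assumed (Theorems~\ref{thm:pg} and~\ref{thm:main}(a)). This replaces the comparison in~\cite{syed}, whose two inequalities can fail as stated (Remark~\ref{rem:false}).
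\item We bound the total variance of all agents together by $(1+2\ln 2K)L^2\Var(R)/n$, even when every value dependency set contains every agent (Theorem~\ref{thm:main}(b)). Under a local coverage condition, ordinary on-policy episodes suffice for a similar bound (Theorem~\ref{thm:onpolicy}).
\item We prove that no choice of baseline or pruning rule can achieve this. On every strongly connected state graph there is an instance on which all unbiased single-episode estimators have total variance at least $\frac N2L^2\Var(R)$ (Theorem~\ref{thm:barrier}).
\item We prove minimax lower bounds for all algorithms, including adaptive and biased ones. They match our bound up to absolute constants on every triple of graphs with binary agents, and they show that the coefficient $2$ is sharp (Theorem~\ref{thm:minimax}).
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:var} states the variance bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists limitations. Related work and the proofs are in the supplementary material.

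\section{Problem formulation}\label{sec:problem}
We use the cooperative game of~\cite{syed}, with agents $\mathcal V=\{1,\dots,N\}$ and times $0,\dots,T$, where $T\ge1$.

- The state, observation and reward graphs $\mathcal G_S,\mathcal G_O,\mathcal G_R$ are known. The sets $\I_S^i,\I_O^i,\I_R^i$ consist of $i$ and its in-neighbors in these graphs.

- Agent $i$ has finite state and action spaces $\mathcal S_i,\mathcal A_i$. The global initial state has an arbitrary law $\mathcal D$.

- Given the past, the actions $a_i(t)\sim\pi_{\theta_i,t}(\cdot\,|\,s_{\I_O^i}(t))$ are independent over $i$. So are the next states $s_i(t+1)\sim P_{i,t}(\cdot\,|\,s_{\I_S^i}(t),a_{\I_S^i}(t))$.

- The return is $R=\sum_{t=0}^T\gamma^t\sum_i r_{i,t}(s_{\I_R^i}(t),a_{\I_R^i}(t))$, with $\gamma\in(0,1]$.

A \emph{model} is a choice of $\mathcal D$ and of the tables $P_{i,t}$. We write $P$ for the true model and $P'[f]$ for the mean of a trajectory function $f$ in a model $P'$. The objective is $J(\theta)=P[R]$, and we estimate $\nabla J$ at a fixed $\theta=(\theta_1,\dots,\theta_N)$. The policy is known and differentiable near $\theta$. The model and the reward functions are unknown.

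A simulator call at $(t,s,a)$ returns the local rewards and, if $t<T$, a fresh draw of $s(t+1)$. A \emph{budget of $B$ episodes} allows $B$ draws from $\mathcal D$ and $B(T+1)$ calls. We put
\[
\Delta=\max_i|\I_S^i|,\qquad K=\max\Big\{2,\ \max_i\prod_{j\in\I_S^i}|\mathcal S_j||\mathcal A_j|\Big\}.
\]
Thus $\ln K=O(\Delta)$ when the local spaces have bounded size. The number $\bar K\ge K$ is defined in the same way, with the maximum also taken over the sets $\I_R^i$.

Let $\psi_{i,t}=\nabla_\theta\ln\pi_{\theta_i,t}(a_i(t)\,|\,s_{\I_O^i}(t))$, set to zero on actions of probability zero, and let $\Psi=\sum_{i,t}\psi_{i,t}$. In every model, $\nabla_\theta P'[R]=P'[R\Psi]$. We measure the scores by
\begin{equation}\label{eq:L}
L^2=\max_{\|\lambda\|=1}\ \sum_{i,t}\ \max_{s,a}\ \langle\lambda,\psi_{i,t}\rangle^2 .
\end{equation}
Suppose that $\|\psi_{i,t}\|\le M$. Different agents have orthogonal parameter blocks, so $L^2\le(T+1)M^2$. If each time step also has its own block (\emph{time-indexed parameters}), then $L\le M$. Neither bound involves $N$. As in~\cite{syed}, $\tvar$ denotes the trace of the covariance matrix. A superscript $i$ selects the block of agent $i$.

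\section{Empirical Bayesian network and policy gradient theorem}\label{sec:est}
\subsection{Construction of the empirical MABN}
We number the state and action nodes of the MABN in the order
\[
s(0),\ a_1(0),\dots,a_N(0),\ s_1(1),\dots,s_N(1),\ a_1(1),\ \dots,\ a_N(T),
\]
treating $s(0)$ as one node without parents. Let $X_v$ be the variable at node $v$. Let $\U$ be the set of action nodes and $\W$ the set of state nodes. A \emph{row} is a pair $(v,x)$, where $v\in\W$ and $x$ is a configuration of the parents of $v$. Its true transition law is $P_v(\cdot|x)$.

A \emph{cover} is a list of global pairs $(s,a)$ in which every configuration of every $\I_S^i$ and every $\I_R^i$ occurs. A list of
\[
c=\lceil\bar K\ln(4N\bar K)\rceil
\]
uniform pairs fails to be a cover with probability at most $2N\bar Ke^{-c/\bar K}\le1/2$. A cover of this size can therefore be found without the simulator.

\begin{algorithm}[h]
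\caption{Empirical MABN policy gradient, with integers $1\le m\le n$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\widehat{\mathcal D}$ be the empirical law of $n+m$ draws from $\mathcal D$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $n$ fresh independent copies of $(s(t),a(t))$, by running the policy from time $0$ in the tables learned so far.
\STATE Add $m$ independent uniform pairs $(s,a)$ and the cover. Call the simulator at time $t$ on these $n+m+c$ pairs.
\STATE For each $i$ and $x$, let $\hP_{i,t}(\cdot|x)$ be the empirical law of $s_i(t+1)$ over the calls whose restriction to $\I_S^i$ is $x$.
\ENDFOR
\STATE Call the simulator on the cover at time $T$. All reward functions are now known.
\STATE Return $\gb=\hP[R\Psi]$, the policy gradient of the learned model $\hP$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses a budget of $n+m+c$ episodes. Line 3 draws its queries from the learned model. As a result, each row receives samples in proportion to the weight it carries in the final estimate. The analysis never needs $\hP$ to be close to $P$ in total variation, which would in general require $n$ to grow with $N$.

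\subsection{Episodic estimators and the policy gradient theorem}
\begin{defin}\label{def:ep}
Fix the graphs, the policy and the rewards. An \emph{episodic estimator} is a function $f$ of one trajectory such that $P'[f]=\nabla_\theta P'[R]$ in every model $P'$. Its mean over $n$ independent on-policy episodes is denoted by $\bar f_n$.
\end{defin}

Let $\I^i_{\mathrm{GD}}$ be the set of agents whose value dependency sets contain $i$. With rollout returns as critics, the CTDE and P-DTDE estimators have blocks
\begin{equation}\label{eq:old}
\sum_{t=0}^T\Big(\sum_{j\in C_i}\sum_{t'\ge t}\gamma^{t'}r_{j,t'}-b_{i,t}\Big)\psi^i_{i,t},
\end{equation}
where $C_i=\mathcal V$ for $\mathbf g_C$ and $C_i=\I^i_{\mathrm{GD}}$ for $\mathbf g_Q$. The baseline $b_{i,t}$ may be any function of the non-descendants of $a_i(t)$. In every model, $\psi_{i,t}$ has mean zero given these non-descendants, so both estimators are episodic. The baseline may be computed from the true $P$, which includes the optimal baseline of~\cite{kuba}. For fixed graphs, the pruned estimator of~\cite{le} is episodic for the same reason. Sampling a single time index in~\eqref{eq:old}, with the matching weight, can only add variance.

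\begin{thm}\label{thm:pg}
Algorithm~\ref{alg} satisfies $\E[\gb]=\nabla J(\theta)$. Moreover, $\gb=\hP[f]$ for every episodic estimator $f$.
\end{thm}
Appendix~\ref{app:pg} contains the proof. Taking $f=\mathbf g_Q$ without baselines shows that $\gb^i$ needs only the rewards of $\I^i_{\mathrm{GD}}$ and the tables of their ancestors. The information pattern of P-DTDE is thus preserved.

\begin{remark}[Computation]
Exact inference in $\hP$ is unnecessary. Average $(R(X)-R(X'))\Psi(X)$ over $\ell$ pairs of independent trajectories $X,X'$ drawn from $\hP$. Given $\hP$, this has mean $\gb$. We have $\|\Psi\|^2\le N(T+1)L^2$ by~\eqref{eq:L}, and $\E\hP[(R-J)^2]=\Var(R)$ by Lemma~\ref{lem:mart}. The added total variance is therefore at most $2N(T+1)L^2\Var(R)/\ell$. The choice $\ell=2N(T+1)n$ adds at most $L^2\Var(R)/n$, takes polynomial time, and uses no simulator calls.
\end{remark}

\section{Variance analysis}\label{sec:var}
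We first recall the result to be improved. Syed and Bai consider one state-action sample and critics with centered errors of variances $\sigma_Q^2$ and $\sigma_{\widehat Q}^2$. Their Theorem~4.2 states that
\begin{equation}\label{eq:source}
\underline M_i^2\,\E\Big(\sum_{j\notin\I^i_{\widehat Q}}Q_j\Big)^2+\eta_i\ \le\ \tvar[\mathbf g_C^i]-\tvar[\mathbf g_Q^i]\ \le\ M_i^2\sum_{j\notin\I^i_{\widehat Q}}\epsilon_j^2+\eta_i .
\end{equation}
Here $Q_j$ is the local action value, and $\I^i_{\widehat Q}$ is the union of the value dependency sets of the agents in $\I^i_{\mathrm{GD}}$. The numbers $\underline M_i$ and $M_i$ are the smallest and largest score norms, $\epsilon_j$ is the largest absolute advantage of agent $j$, and $\eta_i$ is $\sigma_Q^2-\sigma_{\widehat Q}^2$ times the mean squared score norm.

\begin{remark}\label{rem:false}
Both inequalities in~\eqref{eq:source} need further hypotheses. Take two uncoupled agents with exact critics, constant values $Q_j\equiv q_j$, and scores uniform on $\{\pm1\}$. For $i=1$, \eqref{eq:source} reads $q_2^2\le q_2^2+2q_1q_2\le0$. The right inequality fails at $(q_1,q_2)=(0,-1)$. The left one fails at $(1,-1)$, where P-DTDE has the larger variance. The cross term was identified for factored baselines in~\cite{spooner}. Nothing below relies on~\eqref{eq:source}.
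\end{remark}

For a trajectory function $f$, let $f_v(X_{\le v})$ be obtained by integrating out the nodes after $v$ with the true tables and the policy. Put $f_0=P[f]$ and $D_vf=f_v-f_{v-1}$. Under $P$ these increments are martingale differences, so
\begin{equation}\label{eq:doob}
\Cov[f]=\sum_{u\in\U}P[D_uf\,D_uf^\top]+\sum_{v\in\W}P[D_vf\,D_vf^\top].
\end{equation}
The first sum is the noise caused by the exploration of the agents.

\begin{thm}[Main theorem]\label{thm:main}
For all coupling graphs, models, rewards and policies, and all $1\le m\le n$, the following hold.
\begin{enumerate}[(a)]
\item Every episodic estimator $f$ satisfies
\[
\Cov[\bar f_n]-\Cov[\gb]\ \succeq\ \frac1n\sum_{u\in\U}P[D_uf\,D_uf^\top]\ \succeq\ 0 .
\]
In particular, $\tvar[\gb^i]\le\frac1n\min\{\tvar[\mathbf g_C^i],\tvar[\mathbf g_Q^i]\}$ for every agent $i$ and all baselines in~\eqref{eq:old}.
\item The total variance of all agents together satisfies
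\begin{equation}\label{eq:main}
\sum_{i\in\mathcal V}\tvar[\gb^i]\ \le\ \Big(1+2\ln\frac{2nK}{m}\Big)\frac{L^2\,\Var(R)}{n}.
\end{equation}
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:main}. Part (a) says that the gain is at least the whole exploration noise. With $m=1$, its price is $c+1$ extra episodes, whatever the value of $n$.

In part (b), $\Var(R)/n$ is the variance with which $n$ episodes estimate the single number $J$. It may depend on $N$, but no further factor of $N$ is paid for estimating $N$ gradient blocks. The reason is that an error in a row affects the gradient mainly through the scores of earlier actions, conditioned on reaching that row. An event of probability $p$ can shift a sub-Gaussian vector by only $O(\sqrt{\ln(2/p)})$ in Euclidean norm, in any dimension. The uniform queries take care of the rows with $p$ below $m/(nK)$.

For discounted problems the bound can also be made uniform in the horizon.
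\begin{cor}\label{cor:disc}
Suppose that $\gamma<1$, $\|\psi_{i,t}\|\le M$ and $|\sum_ir_{i,t}|\le\bar r$. Then \eqref{eq:main} holds for every $T$ with $L^2\Var(R)$ replaced by $2M^2\bar r^2/(1-\gamma)^3$.
\end{cor}

\subsection{On-policy episodes}
The gain does not depend on choosing the queries. Given $n$ ordinary episodes with their local rewards, form the empirical tables. Fill unvisited rows arbitrarily and set unseen rewards to zero. Let $\mathbf g_{\mathrm{on}}$ be the policy gradient of the resulting game.

\begin{thm}\label{thm:onpolicy}
Suppose that, at every time, each configuration of $(s_{\I},a_{\I})$ with $\I\in\{\I_S^i,\I_R^i:i\in\mathcal V\}$ has probability either $0$ or at least $p_0$. Let $\delta\in(0,1)$ and $n\ge\frac{11}{p_0}\ln\frac{3N(T+1)}{p_0\delta}$. Then there is an event $\Omega$ of probability at least $1-\delta$ such that
\[
\E\big[\one_\Omega\,\|\mathbf g_{\mathrm{on}}-\nabla J\|^2\big]\le5\Big(1+2\ln\frac4{p_0}\Big)\frac{L^2\,\Var(R)}n .
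\]
\end{thm}
The proof is in Appendix~\ref{app:on}. The coverage condition is local, and $p_0$ enters the error bound only through its logarithm.

\section{Examples and lower bounds}\label{sec:lower}
A \emph{binary agent} has $\mathcal S_i=\mathcal A_i=\{\pm1\}$. The \emph{logistic policy} ignores the observation and plays $a$ with probability $e^{\vartheta a}/(2\cosh\vartheta)$. We use it at $\vartheta=0$, where the action is uniform and equals the score. In the constructions, rewards at time $t$ are scaled by $\gamma^{-t}$ to produce the stated returns.

\begin{thm}\label{thm:barrier}
Let $\mathcal G_S$ be strongly connected and $T\ge2N$. Let the agents be binary, each using the logistic policy with one parameter shared over time. There are a model and a return with $\Var(R)=1$ for which every episodic estimator satisfies
\[
\sum_{i\in\mathcal V}\tvar[f^i]\ \ge\ N(T-N+1)\ \ge\ \frac N2\,L^2\,\Var(R).
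\]
\end{thm}
The proof is in Appendix~\ref{app:barrier}.

\textbf{Example 1: a directed ring.} Let $\mathcal G_S$ be a directed ring, and let $\mathcal G_R$ have no edges, so that $K=\bar K=16$. On the instance of Theorem~\ref{thm:barrier}, the mean of any episodic estimator over $B$ episodes has total variance at least $NL^2/(2B)$. Algorithm~\ref{alg} with $m=n$ has total variance at most $8L^2/n$ on a budget of $2n+\lceil16\ln(64N)\rceil$. For equal budgets above a constant multiple of $\ln N$, the improvement is by a factor of order $N$. Theorem~\ref{thm:onpolicy} also applies, with $p_0=1/16$.

\textbf{Example 2: exact critics.} An exact critic does not remove the factor $N$ from CTDE or P-DTDE. On the same ring take $T=N\ge2$ and time-indexed logistic policies, so that $L=1$. Let $s_j(1)=a_j(0)$. At each step $t=1,\dots,N-1$, let agent $t+1$ multiply its state by that of agent $t$, while the others keep theirs. Then $R=s_N(N)=\prod_ja_j(0)$, and this is also the exact action value at time $0$. For any baseline $b(s(0),a_{-i}(0))$, the coordinate $(R-b)a_i(0)$ has variance $1+\E b^2$. The total variance is at least $N$, while \eqref{eq:main} again gives $8/n$.

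\medskip
We now allow arbitrary algorithms. For fixed graphs, spaces and horizon, put
\[
\Risk(B)=\inf\ \sup\ \E\|\hat{\mathbf g}-\nabla J\|^2 .
\]
The infimum is over algorithms with a budget of $B$ episodes. They may be randomized and biased, and may allocate their calls adaptively over time steps. The supremum is over policies, models and rewards with $L\le1$ and $\Var(R)\le1$.

\begin{thm}\label{thm:minimax}
\begin{enumerate}[(a)]
\item For binary agents, every triple $\mathcal G_S,\mathcal G_O,\mathcal G_R$, every $T\ge1$ and every $B\ge2c+2$,
\[
\frac{\Delta}{21B}\ \le\ \Risk(B)\ \le\ \frac{21\Delta}{B}.
\]
\item Always $\limsup_{B\to\infty}B\,\Risk(B)\le(2+o(1))\ln K$, where $o(1)$ depends only on $K$ and vanishes as $K\to\infty$. For every $\varepsilon>0$ there are graphs, spaces and horizons, with $K$ arbitrarily large, such that $\liminf_{B\to\infty}B\,\Risk(B)\ge(2-\varepsilon)\ln K$.
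\item For all $N,T\ge2$ there are graphs with $\Delta=1$ and finite spaces such that $\liminf_{B\to\infty}B\,\Risk(B)\ge(N-1)/3$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:minimax}. By part (a), the minimax rate depends on neither the observation graph nor the reward graph. The value dependency sets do not determine it either: over a long horizon a ring and a complete graph have the same sets, yet their rates differ by a factor of order $N$. Part (c) shows that some restriction on the local spaces is necessary.

\section{Conclusions}\label{sec:concl}
For finite local spaces, the cost of estimating a cooperative policy gradient is set by the size of the local transition tables. An empirical MABN gives an unbiased estimator that dominates all episodic estimators and attains the minimax factor $2\ln K$, however large the value dependency sets are.

Three limitations remain. The formulation in~\cite{syed} allows continuous spaces, where Theorem~\ref{thm:minimax}(c) shows that a result like ours needs additional structure. The overhead $c$ is exponential in the in-degrees, and we do not determine the risk for smaller budgets. Finally, our minimax constructions attain $L=1$ with time-indexed parameters. If parameters must be shared over time, the lower bound in Theorem~\ref{thm:minimax}(a) still holds with $M=1$, but it then matches the upper bound only up to a factor of order $T$.

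\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Related work}
\textbf{Variance of multi-agent policy gradients.} Kuba et al.~\cite{kuba} bound the excess variance of CTDE and derive the optimal baseline. Structural information is used to remove irrelevant rewards in~\cite{spooner,syed,le}, and Zhao and Li~\cite{zhao} study which rewards should be aggregated. With fixed graphs and rollout returns, the unbiased versions of these methods are episodic estimators, so Theorems~\ref{thm:main}(a) and~\ref{thm:barrier} apply to them. Yang and Liu~\cite{yang} obtain bounded variance for each agent by adding a guidance term from an analytical reference model. Our bound concerns the sum over agents and the gradient of the original objective.

\textbf{Factored models.} Learning the local tables of a known network goes back at least to~\cite{kearns}; see~\cite{tian} for regret bounds. Bagnell and Ng~\cite{bagnell} obtain sample sizes logarithmic in the number of agents for policy learning from local rewards. Lu et al.~\cite{lu} sample several factors with one simulator call. These works bound values or regret, rather than the Euclidean error of the gradient. Efficiency bounds for policy gradients in unfactored processes are derived in~\cite{kallus}.

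\textbf{Sources of the techniques.} Recombining local transitions is the idea behind counterfactual data augmentation~\cite{pitis}. For independent coordinates, the variance reduction behind Theorem~\ref{thm:main}(a) is that of product-form estimators~\cite{kuntz}. Martingale expansions of tabular plug-in estimators, and the auxiliary filling of empty rows, are used in~\cite{yin}. Inequality~\eqref{eq:level} below is a variant of the level-one inequality. In the form closest to ours, it says that $k$ bits carry Fisher information of trace $O(k)$ when the score is sub-Gaussian~\cite{barnes}. That paper uses it for lower bounds, and we use it for an upper bound. Our lower bounds apply the methods of Chapman and Robbins~\cite{chapman} and van Trees~\cite{gill} to new instances.

\section{Proof of Theorem~\ref{thm:pg}}\label{app:pg}
We use a setting that also covers on-policy data. A \emph{sequential design} consists of a filtration $(\F_v)_{v\in\W}$, bounded counts $n_{v,x}\ge1$, and samples $Y_{v,x,k}$ for $k\le n_{v,x}$, with two properties:
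\begin{enumerate}[(i)]
\item the counts at $v$ and the samples of all earlier nodes are $\F_v$-measurable;
\item given $\F_v$, the samples at $v$ are independent, and $Y_{v,x,k}\sim P_v(\cdot|x)$.
\end{enumerate}
Algorithm~\ref{alg} is a sequential design. For $v=s_i(t+1)$, let $\F_v$ record the earlier rounds, the queries of round $t$, and the answers for agents $1,\dots,i-1$. The cover ensures $n_{v,x}\ge1$.

Let $\hP$ be the model with the empirical rows. Let $P^v$ be the model that uses the empirical tables before $v$ and the true tables from $v$ on. Write $\one_{v,x}$ for the indicator that the parents of $v$ equal $x$, and put $\hp_{v,x}=P^v[\one_{v,x}]=\hP[\one_{v,x}]$. For a scalar or vector function $h(X_{\le v})$, put $h^y=h(X_{<v},y)$ and
\[
\mathcal Q_v(h)=\sum_x\frac1{n_{v,x}}\sum_yP_v(y|x)\,\big\|P^v[\one_{v,x}h^y]\big\|^2 .
\]

\begin{lem}\label{lem:mart}
In a sequential design, every fixed trajectory function $f$ has expansions
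\[
P^v[f]=P[f]+\sum_{w\in\W,\,w<v}\xi_w(f),\qquad \hP[f]=P[f]+\sum_{w\in\W}\xi_w(f),
\]
where $\xi_w(f)$ is $\F_v$-measurable for $w<v$, and
\[
\E[\xi_v(f)\,|\,\F_v]=0,\qquad \E[\|\xi_v(f)\|^2\,|\,\F_v]=\mathcal Q_v(D_vf).
\]
In particular, $\E P^v[f]=\E\hP[f]=P[f]$.
\end{lem}
\begin{proof}
Let $P^{v+}$ use the empirical tables up to and including $v$, and the true tables afterwards. Put $\xi_v(f)=P^{v+}[f]-P^v[f]$. Both expansions telescope. We have $P^{v+}[f]=P^{v+}[f_v]$ and $P^v[f]=P^v[f_{v-1}]=P^{v+}[f_{v-1}]$. Hence
\[
\xi_v(f)=P^{v+}[D_vf]=\sum_x\frac1{n_{v,x}}\sum_{k=1}^{n_{v,x}}P^v[\one_{v,x}(D_vf)^y]\Big|_{y=Y_{v,x,k}} .
\]
Given $\F_v$, the terms are independent. They are centered because $\sum_yP_v(y|x)\one_{v,x}(D_vf)^y=0$. Adding their second moments gives $\mathcal Q_v(D_vf)$.
\end{proof}

Taking $f=R\Psi$ gives $\E[\gb]=\nabla J$. Since $\hP$ is a model, Definition~\ref{def:ep} gives $\hP[f]=\hP[R\Psi]$ for every episodic $f$. This proves Theorem~\ref{thm:pg}.\qed

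\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:disc}}\label{app:main}
Write $\psi_u$ for the score at $u\in\U$, and put $\Psi_{<v}=\sum_{u<v}\psi_u$ and $b_u(\lambda)=\max|\langle\lambda,\psi_u\rangle|$. By~\eqref{eq:L}, $\sum_ub_u(\lambda)^2\le L^2$ for every unit vector $\lambda$. Fix $\rho\in(0,1/2]$ and put
\[
\tau=2\ln(2/\rho),\qquad \omega_{v,x}=\frac{\hp_{v,x}+\rho}{n_{v,x}} .
\]

\begin{lem}\label{lem:row}
For every outcome of a sequential design and every $v\in\W$,
\begin{align}
\mathcal Q_v(h)&\le\sum_x\omega_{v,x}P^v[\one_{v,x}\|h\|^2],\label{eq:cs}\\
\mathcal Q_v(h\Psi_{<v})&\le\tau L^2\sum_x\omega_{v,x}P^v[\one_{v,x}h^2]\qquad\text{for scalar }h.\label{eq:cs2}
\end{align}
\end{lem}
\begin{proof}
By Cauchy--Schwarz, $\|P^v[\one_{v,x}h^y]\|^2\le\hp_{v,x}P^v[\one_{v,x}\|h^y\|^2]$. Averaging over $y\sim P_v(\cdot|x)$ gives~\eqref{eq:cs}, because $P^v$ uses the true table at $v$.

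For~\eqref{eq:cs2} we may assume $L>0$. Fix a unit vector $\lambda$ and put $Z=\langle\lambda,\Psi_{<v}\rangle/L$. The scores are martingale differences in every model, and in particular in $P^v$. The Azuma--Hoeffding inequality gives $P^v(Z^2>z)\le2e^{-z/2}$. Since $Z^2\le\tau+(Z^2-\tau)_+$ and $\tau\ge2$,
\begin{equation}\label{eq:level}
P^v[\one_{v,x}Z^2]\le\tau\hp_{v,x}+\int_\tau^\infty2e^{-z/2}\,dz=\tau\hp_{v,x}+2\rho\le\tau(\hp_{v,x}+\rho).
\end{equation}
Cauchy--Schwarz now gives
\[
\big\langle\lambda,P^v[\one_{v,x}h^y\Psi_{<v}]\big\rangle^2\le\tau L^2(\hp_{v,x}+\rho)\,P^v[\one_{v,x}(h^y)^2].
\]
Maximize over $\lambda$ for each $x$ and $y$. Then average over $y$, divide by $n_{v,x}$, and sum over $x$.
\end{proof}

\begin{lem}\label{lem:split}
There is a trajectory function $G$ such that $D_v(R\Psi)=(D_vR)\Psi_{<v}+D_vG$ for all $v\in\W$, and
\[
\sum_{v\in\W}P[\|D_vG\|^2]\le L^2\sum_{u\in\U}P[(D_uR)^2].
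\]
\end{lem}
\begin{proof}
For $u\in\U$ put $G^u=(R\psi_u)_{u-1}$, and let $G=\sum_uG^u$. Fix $v\in\W$. If $u<v$, then $D_v(R\psi_u)=(D_vR)\psi_u$ and $D_vG^u=0$. If $u>v$, the tower property gives $D_v(R\psi_u)=D_vG^u$. Summing over $u$ proves the identity.

Since $(\psi_u)_{u-1}=0$, we have $G^u=(R_u\psi_u)_{u-1}=((D_uR)\psi_u)_{u-1}$. Put $V_u=((D_uR)^2)_{u-1}$. On every trajectory and for every unit vector $\lambda$,
\begin{equation}\label{eq:G}
|\langle\lambda,G\rangle|\le\sum_ub_u(\lambda)V_u^{1/2}\le L\Big(\sum_uV_u\Big)^{1/2}.
\end{equation}
Thus $\|G\|^2\le L^2\sum_uV_u$. Take means, and use $\sum_{v\in\W}P[\|D_vG\|^2]\le P[\|G\|^2]$, which follows from~\eqref{eq:doob}.
\end{proof}

\begin{lem}\label{lem:master}
Let $\chi_v\in\{0,1\}$ be $\F_v$-measurable. Suppose that, for some $\beta>0$, every row and every fixed trajectory function $\phi\ge0$ satisfy
\begin{equation}\label{eq:cond}
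\E\big[\chi_v\,\omega_{v,x}\,P^v[\one_{v,x}\phi]\big]\le\beta\,P[\one_{v,x}\phi].
\end{equation}
Then
\begin{align}
\E\Big\|\sum_{v\in\W}\chi_v\xi_v(f)\Big\|^2&\le\beta\sum_{v\in\W}P[\|D_vf\|^2]\qquad\text{for every }f,\label{eq:m1}\\
\E\Big\|\sum_{v\in\W}\chi_v\xi_v(R\Psi)\Big\|^2&\le\beta(1+\tau)L^2\,\Var(R).\label{eq:m2}
\end{align}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:mart}, the left side of~\eqref{eq:m1} equals $\sum_v\E[\chi_v\mathcal Q_v(D_vf)]$. Now \eqref{eq:cs} and~\eqref{eq:cond} give~\eqref{eq:m1}.

Since $\mathcal Q_v$ is a nonnegative quadratic form, Lemma~\ref{lem:split} gives
\[
\mathcal Q_v(D_v(R\Psi))\le(1+\tau^{-1})\,\mathcal Q_v((D_vR)\Psi_{<v})+(1+\tau)\,\mathcal Q_v(D_vG).
\]
Apply~\eqref{eq:cs2} to the first term and~\eqref{eq:cs} to the second, and then use~\eqref{eq:cond}. The left side of~\eqref{eq:m2} is at most
\[
\beta(1+\tau)\sum_{v\in\W}\Big(L^2P[(D_vR)^2]+P[\|D_vG\|^2]\Big)\le\beta(1+\tau)L^2\sum_{v\in\W\cup\U}P[(D_vR)^2].
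\]
The last sum is $\Var(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify~\eqref{eq:cond} for Algorithm~\ref{alg} with $\chi_v=1$, $\rho=m/(nK)$ and $\beta=1/n$. The node $s(0)$ has one row, and its weight is $(1+\rho)/(n+m)\le1/n$.

Let $v=s_i(t+1)$ and $v_1=s_1(t+1)$. Let $\mathcal H$ record everything that happens before the queries of round $t$ are drawn. Both $\hp_{v,x}$ and $P^{v_1}$ are $\mathcal H$-measurable, and $\omega_{v,x}$ is $\F_{v_1}$-measurable. Conditioning first on $\F_{v_1}$, with Lemma~\ref{lem:mart}, and then on $\mathcal H$ gives
\begin{equation}\label{eq:tower}
\E\big[\omega_{v,x}P^v[\one_{v,x}\phi]\big]=\E\big[\E[\omega_{v,x}|\mathcal H]\;P^{v_1}[\one_{v,x}\phi]\big].
\end{equation}
We have $n_{v,x}\ge1+A$, where $A$ counts the $n+m$ random queries that fall in the row. Given $\mathcal H$, $A$ is a sum of independent Bernoulli variables with total mean $\bar A\ge n\hp_{v,x}+m/K=n(\hp_{v,x}+\rho)$. Therefore
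\[
\E\Big[\frac1{1+A}\,\Big|\,\mathcal H\Big]=\int_0^1\E[z^A|\mathcal H]\,dz\le\int_0^1e^{-\bar A(1-z)}\,dz\le\frac1{\bar A} .
\]
Thus $\E[\omega_{v,x}|\mathcal H]\le1/n$. Since $\E P^{v_1}[\one_{v,x}\phi]=P[\one_{v,x}\phi]$, equation~\eqref{eq:tower} yields~\eqref{eq:cond}.

Part (b) is now~\eqref{eq:m2}. For part (a), Theorem~\ref{thm:pg} gives $\gb=\hP[f]$. Applying~\eqref{eq:m1} to $\langle\lambda,f\rangle$ for every $\lambda$ gives $\Cov[\gb]\preceq\frac1n\sum_{v\in\W}P[D_vf\,D_vf^\top]$. Subtract this from $\Cov[\bar f_n]=\Cov[f]/n$ and use~\eqref{eq:doob}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Assign the time $t(v)=t$ to the nodes $a_i(t)$ and $s_i(t+1)$, and put $\sigma_t^2=\sum_{t(v)=t}P[(D_vR)^2]$. At $v=s(0)$ we have $\Psi_{<v}=0$. For a unit vector $\lambda$, orthogonality of the agents' blocks gives $\sum_{t(u)=t}b_u(\lambda)^2\le M^2$.

At a state node of time $t$, we may therefore replace $L^2$ in~\eqref{eq:cs2} by $(t+1)M^2\le\gamma^{-t}M^2/(1-\gamma)$. Cauchy--Schwarz with weights $\gamma^{t(u)}$ in~\eqref{eq:G} gives $\|G\|^2\le\frac{M^2}{1-\gamma}\sum_u\gamma^{-t(u)}V_u$. The proof of~\eqref{eq:m2} then gives the same bound with $\frac{M^2}{1-\gamma}\sum_t\gamma^{-t}\sigma_t^2$ in place of $L^2\Var(R)$.

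The tail $\Sigma_t=\sum_{t'\ge t}\sigma_{t'}^2$ is the mean conditional variance of $R$ given the trajectory up to $s(t)$. Hence $\Sigma_t\le\gamma^{2t}\bar r^2/(1-\gamma)^2$. Summation by parts gives
\[
\sum_t\gamma^{-t}\sigma_t^2=\Sigma_0+(1-\gamma)\sum_{t\ge1}\gamma^{-t}\Sigma_t\le\frac{(1+\gamma)\bar r^2}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:onpolicy}}\label{app:on}
Let $n^\circ_{v,x}$ be the number of episodes that visit the row $(v,x)$, and put $p_{v,x}=P[\one_{v,x}]$. For the analysis only, give each unvisited row one fresh sample from its true law. Let $\F_v$ record the nodes before $v$ in all episodes, together with the extra samples at those nodes. This is a sequential design with $n_{v,x}=\max\{1,n^\circ_{v,x}\}$. By Lemma~\ref{lem:mart}, the models $P^v$ and $\hP$ are almost surely supported on trajectories of positive $P$-probability.

Call $v\in\W$ \emph{good} if $n^\circ_{v,x}\ge np_{v,x}/2$ and $\hp_{v,x}\le2p_{v,x}$ for all $x$. Let $\chi_v$ indicate that all state nodes up to and including $v$ are good. It is $\F_v$-measurable. Let $\Omega$ be the event that all state nodes are good and that every reward input of positive probability is observed.

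\textbf{Error on $\Omega$.} On $\Omega$, every row of positive probability is visited. Neither the extra samples nor the arbitrary fillings are then used, and
\[
\mathbf g_{\mathrm{on}}-\nabla J=\hP[R\Psi]-P[R\Psi]=\sum_v\chi_v\xi_v(R\Psi).
\]
Take $\rho=p_0/2$. If $p=p_{v,x}>0$, then $\chi_v\omega_{v,x}\le(2p+p/2)/(np/2)=5/n$. If $p_{v,x}=0$, both sides of~\eqref{eq:cond} vanish. Thus \eqref{eq:cond} holds with $\beta=5/n$, and \eqref{eq:m2} gives the stated error bound.

\textbf{Probability of $\Omega$.} The node $s(0)$ is always good. Fix a row $(v,x)$ of another node with $p=p_{v,x}>0$. Put $\phi=1+\one_{v,x}$, and let $h_w=\ln\phi_w$ for every node $w$. Then $h_0=\ln(1+p)$ and $h_{v-1}=(\ln2)\one_{v,x}$. At action nodes, Jensen's inequality gives $\hP[h_u]\le\hP[h_{u-1}]$. At state nodes we claim that
\begin{equation}\label{eq:super}
\E\big[e^{\frac n4\hP[h_w]}\,\big|\,\F_w\big]\le e^{\frac n4\hP[h_{w-1}]}\qquad\text{on }\{\chi_w=1\}.
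\end{equation}
For each row $(w,z)$ with $\hp_{w,z}>0$, let $\nu_z$ be the law of $X_{<w}$ under $P^w$ conditioned on that row. Put $\alpha_z=n\hp_{w,z}/(4n_{w,z})$. Since $w$ is good, $\alpha_z\le1$. We have
\[
\frac n4\hP[h_w]=\sum_z\alpha_z\sum_{k=1}^{n_{w,z}}\nu_z[h_w^y]\Big|_{y=Y_{w,z,k}} .
\]
Jensen's inequality, followed by convexity of the log-sum-exp function, gives
\[
\ln\sum_yP_w(y|z)e^{\alpha_z\nu_z[h_w^y]}\le\alpha_z\ln\sum_yP_w(y|z)e^{\nu_z[h_w^y]}\le\alpha_z\,\nu_z\Big[\ln\sum_yP_w(y|z)e^{h_w^y}\Big].
\]
The right side is $\alpha_z\nu_z[h_{w-1}]$. Summing over the conditionally independent samples proves~\eqref{eq:super}.

Let $v^-$ be the last state node before $v$. Since $\chi_w$ is nonincreasing in $w$, iterating over the nodes before $v$ gives $\E[\chi_{v^-}2^{n\hp_{v,x}/4}]\le(1+p)^{n/4}$. By Markov's inequality,
\[
\Pr(\chi_{v^-}=1,\ \hp_{v,x}>2p)\le e^{np/4}\,2^{-np/2}\le e^{-np/11}.
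\]
The Chernoff bound gives $\Pr(n^\circ_{v,x}<np/2)\le e^{-np/8}$. A reward input of positive probability is missed with probability at most $e^{-np_0}$. There are at most $NT/p_0$ such rows and $N(T+1)/p_0$ such reward inputs. Considering the first node that is not good, a union bound gives
\[
\Pr(\Omega^c)\le\frac{3N(T+1)}{p_0}\,e^{-np_0/11}\le\delta .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
Let $P$ make all states independent uniform signs, and let $R=s_1(T)$. Then $\Var(R)=1$, $L^2=T+1$ and $P[f]=\nabla J=0$.

Fix an agent $i$ and a time $t\le T-N$. The state graph is strongly connected, and each agent belongs to its own index set. There are therefore agents $j_{t+1}=i,\ j_{t+2},\dots,j_T=1$ with $j_k\in\I_S^{j_{k+1}}$. Put $Z_t=a_i(t)$, and $Z_k=s_{j_k}(k)$ for $t<k\le T$.

For signs $\epsilon=(\epsilon_{t+1},\dots,\epsilon_T)$ with product $1$, let $P^\epsilon$ be the model that sets $Z_k=\epsilon_kZ_{k-1}$ and otherwise agrees with $P$. In this model $R=a_i(t)$, so the derivative of the expected return in $\theta_i$ is $1$. Hence $P^\epsilon[f^i]=1$.

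The density of $P^\epsilon$ with respect to $P$ is $\prod_{k=t+1}^T(1+\epsilon_kZ_{k-1}Z_k)$. Expand this product and average uniformly over the admissible $\epsilon$. Only the empty monomial and the full monomial survive, so the average density is $1+Z_tZ_T=1+a_i(t)R$. It follows that
\[
P[f^i\,a_i(t)R]=1\qquad(0\le t\le T-N).
\]
The functions $a_i(t)R$ are orthonormal under $P$. Bessel's inequality gives $\tvar[f^i]\ge T-N+1\ge(T+1)/2$. Summing over $i$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
We need the following case of the van Trees inequality~\cite{gill}. In this lemma and its applications, $\pi$ is the circle constant.

\begin{lem}\label{lem:vt}
Consider models indexed by $\mu\in(-1,1)^{\mathcal K}$, with $\mathcal K$ finite. Suppose that each call reveals at most one fresh sign of mean $\mu_k$, called coin $k$, where $k$ is determined by the query. Suppose that nothing else observed depends on $\mu$, and that $\nabla J=\sum_k\mu_k\mathbf z_k$ for fixed vectors $\mathbf z_k$. Then every algorithm with at most $H$ calls satisfies
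\[
\sup_\mu\E\|\hat{\mathbf g}-\nabla J\|^2\ge\frac{\big(\sum_k\|\mathbf z_k\|\big)^2}{\big(\sqrt H+\pi\sqrt{|\mathcal K|}\big)^2}.
\]
\end{lem}
\begin{proof}
For $0<b<1$, give the $\mu_k$ independent priors with density $b^{-1}\cos^2(\pi\mu_k/(2b))$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. We bound the Bayes risk, and may condition on the internal randomness of the algorithm.

Let $U_k$ be the derivative in $\mu_k$ of the log joint density of $\mu$ and the observations. It is the prior score plus a term $Y/(1+\mu_kY)$ for each observed outcome $Y$ of coin $k$. Given $\mu$ and the past, such a term has mean $0$ and variance $1/(1-\mu_k^2)$. Choose unit vectors $\mathbf e_k$ with $\langle\mathbf e_k,\mathbf z_k\rangle=\|\mathbf z_k\|$, and put $U=\sum_kU_k\mathbf e_k$. All the prior scores and observation terms are uncorrelated, so
\[
\E\|U\|^2\le\frac{\pi^2|\mathcal K|}{b^2}+\frac H{1-b^2}.
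\]
The prior vanishes at $\pm b$, so integration by parts gives $\E[(\hat{\mathbf g}-\nabla J)U_k]=\mathbf z_k$. Thus $\E\langle\hat{\mathbf g}-\nabla J,U\rangle=\sum_k\|\mathbf z_k\|$. Apply Cauchy--Schwarz and take $b^2=\pi\sqrt{|\mathcal K|}/(\sqrt H+\pi\sqrt{|\mathcal K|})$.
\end{proof}

In the constructions below, states that are not specified are constant.

\textbf{Part (a).} For the upper bound take $m=n=\lfloor(B-c)/2\rfloor\ge B/4$. Since $K=4^\Delta$, Theorem~\ref{thm:main}(b) gives
\[
\Risk(B)\le\frac{4(1+2\ln2+4\Delta\ln2)}B\le\frac{21\Delta}B .
\]

For the lower bound, choose $j$ with $|\I_S^j|=\Delta$ and use time-indexed logistic policies, so that $L=1$. For $0\le t<T$, let $s_j(t+1)$ be the coin with index $(t,x)$, where $x=a_{\I_S^j}(t)$. Put $R=T^{-1/2}\sum_{t=1}^Ts_j(t)$. Its terms are independent, so $\Var(R)\le1$. The coefficient of $\mu_{t,x}$ in $\nabla J$ is
\[
\mathbf z_{t,x}=T^{-1/2}\,\nabla_\theta\Pr\big(a_{\I_S^j}(t)=x\big),\qquad\|\mathbf z_{t,x}\|=T^{-1/2}\,2^{-\Delta}\sqrt\Delta .
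\]
This norm is the same if the parameters are shared over time. Thus $\sum\|\mathbf z_{t,x}\|=\sqrt{T\Delta}$. Also $|\mathcal K|=T2^\Delta\le TB$ and $H=B(T+1)\le2TB$. Lemma~\ref{lem:vt} gives
\[
\Risk(B)\ge\frac\Delta{(\sqrt2+\pi)^2B}\ge\frac\Delta{21B}.
\]

\textbf{Part (b).} Let $B\to\infty$ with $n+m+c=B$ and $m/n\to\alpha\in(0,1]$. Theorem~\ref{thm:main}(b) gives
\[
\limsup_{B\to\infty}B\,\Risk(B)\le(1+\alpha)\big(1+2\ln(2K/\alpha)\big).
\]
Taking $\alpha=\min\{1,1/\ln K\}$ proves the upper bound.

For the lower bound, take $k\ge2$ groups of $d$ binary agents with time-indexed logistic policies. Each of them stores its last action: $s_i(t+1)=a_i(t)$. One further agent, called $0$, has a binary state and $k$ actions, and observes all agents. There are no state or reward edges, so $K=2k$. The policy of agent $0$ has no parameters, so $L=1$. It plays the first $x$ that maximizes
\[
Z_x(t)=d^{-1/2}\sum_{i\in\text{group }x}s_i(t).
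\]
For $1\le t<T$, let $s_0(t+1)$ be the coin with index $(t,a_0(t))$. Put $R=(T-1)^{-1/2}\sum_{t=2}^Ts_0(t)$. The terms are again independent, so $\Var(R)\le1$.

Here $\mathbf z_{t,x}=(T-1)^{-1/2}\nabla_\theta\Pr(a_0(t)=x)$. Consider the unit vector that is uniform on the parameters of group $x$ at time $t-1$. The score in this direction is $Z_x(t)$, so
\[
\|\mathbf z_{t,x}\|\ge(T-1)^{-1/2}\,\E\big[\one\{a_0(t)=x\}Z_x(t)\big].
\]
Summing gives $\sum\|\mathbf z_{t,x}\|\ge\sqrt{T-1}\,\E\max_xZ_x(1)$. By Lemma~\ref{lem:vt},
\[
\liminf_{B\to\infty}B\,\Risk(B)\ge\frac{T-1}{T+1}\Big(\E\max_xZ_x(1)\Big)^2 .
\]
As $d\to\infty$, the central limit theorem and the bound $\E\max_xZ_x(1)^2\le k$ show that $\E\max_xZ_x(1)$ tends to the expected maximum of $k$ independent standard Gaussians. That expectation is $(1+o(1))\sqrt{2\ln k}$ as $k\to\infty$. Choosing first $k$, and then $d$ and $T$, large enough gives $(2-\varepsilon)\ln K$.

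\textbf{Part (c).} Use the construction of part (b) with $N-1$ binary agents, but let agent $0$ play the whole vector of their states as its action. Then $\Delta=1$ and $\|\mathbf z_{t,x}\|=(T-1)^{-1/2}\,2^{-(N-1)}\sqrt{N-1}$. Lemma~\ref{lem:vt} gives
\[
\liminf_{B\to\infty}B\,\Risk(B)\ge\frac{T-1}{T+1}(N-1)\ge\frac{N-1}3 .
\]
This completes the proof.\qed

\end{document}
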